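# THE PRICE OF ONE SKETCH FOR ALL: LOWER BOUNDS FOR APPROXIMATION SCHEMES IN COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation scheme for Compressed Sensing uses one linear sketch to approximate every signal of length $d$ almost as well as its best $m$-term representation does. The scheme of Gilbert, Strauss, Tropp, and Vershynin reaches accuracy $\varepsilon$ with $(m/\varepsilon^2)\operatorname{polylog}(d/\varepsilon)$ measurements, and slower methods need only one logarithm. Earlier lower bounds account for the factor $m/\varepsilon^2$ and for the logarithm separately.

This paper shows that the two costs multiply. The results hold for arbitrary matrices.

1. The mixed-norm guarantee of the scheme requires $\Omega((m/\varepsilon^2)\log\mu)$ measurements, provided that $\mu=\min\{m,\varepsilon^2d/m\}$ exceeds a constant. This is optimal when $d$ is polynomial in $m$.
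2. The $(1+\varepsilon)$ guarantee in $\ell_1$ requires $\Omega\big((m/\varepsilon^2)\log(d/m)/\log(1/\varepsilon)\big)$ measurements when $\varepsilon\le1/4$ and $\lfloor d/m\rfloor\ge\varepsilon^{-2}$.
3. A restricted isometry of order $2m$ with constant $\delta\le1/2$ requires $\Omega(\min\{d,(m/\delta^2)\log(d/m)\})$ rows when $m\ge\log^2(d/m)$. This is optimal.

The main step is to construct, in the kernel of any matrix with few rows, a signal that consists of a few spikes and a light tail.

*Key words and phrases.* Approximation schemes, Gelfand widths, lower bounds, restricted isometry, Riesz products, sketching.

## 1. Introduction

A Compressed Sensing device records a signal $f\in\mathbb R^d$ through a sketch $\Psi f$, where $\Psi$ is an $n\times d$ matrix. The acquisition cost is the number $n$ of measurements. Gilbert, Strauss, Tropp, and Vershynin [GSTV07] showed that a single matrix can serve all signals, at any prescribed accuracy, with sublinear recovery time. Their algorithm is called HHS Pursuit.

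They obtain high accuracy in a simple way. To find $m$ terms with accuracy $\varepsilon$, they recover about $m/\varepsilon^2$ terms and discard all but $m$ of them. It is natural to ask whether a better sketch could avoid paying to locate the discarded terms. We show that, over a wide range of parameters, it cannot.

**1.1. Three error bounds.** Let $f_m$ denote $f$ restricted to its $m$ largest entries in magnitude. After a rescaling of $\varepsilon$, Theorem 1 and Corollaries 2 and 3 of [GSTV07] provide the following guarantees:

$$\|f-\widehat f\|_2\le \frac{\varepsilon}{\sqrt m}\|f-f_m\|_1,\tag{1.1}$$

$$\|f-\widehat f\|_2\le \|f-f_m\|_2+\frac{\varepsilon}{\sqrt m}\|f-f_m\|_1,\tag{1.2}$$

$$\|f-\widehat f\|_1\le(1+\varepsilon)\|f-f_m\|_1.\tag{1.3}$$

The first describes the unpruned output. The other two describe the $m$-term output, and they are the subject of this paper.

We say that $\Psi$ *admits* an error bound if some map $\Psi f\mapsto\widehat f$ satisfies it for every $f\in\mathbb R^d$. We place no restriction on the running time of this map or on the sparsity of its output. Matrices are real; a complex measurement counts as two real ones. Logarithms are natural.

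**1.2. Our results.** The main theorem concerns (1.2). It holds even if the $\ell_2$ term carries a large factor.

**Theorem 1.** *There are absolute constants $c,\mu_0>0$ with the following property. Let $0<\varepsilon\le1$, suppose that $\mu=\min\{m,\varepsilon^2d/m\}\ge\mu_0$, and let $1\le K\le\mu^{1/20}$. If an $n\times d$ matrix admits the bound*

$$\|f-\widehat f\|_2\le K\|f-f_m\|_2+\frac{\varepsilon}{\sqrt m}\|f-f_m\|_1,$$

*then $n\ge c\,(m/\varepsilon^2)\log\mu$.*

There are two results for (1.3). The first applies to every $m$.

**Theorem 2.** *Let $0<\varepsilon\le1/4$ and $\lfloor d/m\rfloor\ge\varepsilon^{-2}$. If an $n\times d$ matrix admits (1.3), then*

$$n\ge\frac{m\log\lfloor d/m\rfloor}{36\,\varepsilon^2\log(1/\varepsilon)}.$$

The second removes the factor $\log(1/\varepsilon)$, except at a few sparsity levels that may depend on the matrix. Write $\varepsilon_m(\Psi)$ for the infimum of those $\varepsilon$ for which $\Psi$ admits (1.3).

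**Theorem 3.** *Let $\Psi$ be an $n\times d$ matrix, and let $\lambda\ge7$ be an odd integer with $d\ge e^{10\lambda}n$. All but at most $11\lambda$ of the powers of two $m\le n$ satisfy*

$$\varepsilon_m(\Psi)\ge10^{-4}\sqrt{\lambda m/n}.$$

For example, fix $\gamma>0$, and suppose that $d\ge n^{1+\gamma}$ and $n$ is large. Taking $\lambda$ to be a small multiple of $\log n$ gives $\varepsilon_m(\Psi)\ge c_\gamma\sqrt{(m\log n)/n}$ for 99% of the powers of two $m\le n$.

HHS Pursuit estimates coefficients with a restricted isometry, and our last result gives the cost of accuracy for such matrices. A matrix $\Phi$ is an *$(s,\delta)$ restricted isometry* if $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ whenever $x$ has at most $s$ nonzero entries.

**Theorem 4.** *Let $1\le m\le d/2$ and $0<\delta\le1/2$. Every $n\times d$ matrix that is a $(2m,\delta)$ restricted isometry satisfies*

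$$n\ge\min\Big\{\frac d{72},\ \frac{m}{1152\,\delta^2}\min\{\log(d/m),\sqrt m\}\Big\}.$$

**1.3. Optimality of the bounds.** With $O(s\log(ed/s))$ Gaussian measurements, $\ell_1$ minimization recovers every signal with $\ell_2$ error $O(s^{-1/2})\|f-f_s\|_1$ [CRT06, BDDW08]. Take $s$ proportional to $m/\varepsilon^2$ and prune as in [GSTV07]. For $d\ge2m/\varepsilon^2$, all three error bounds then follow from

$$O\big((m/\varepsilon^2)\log(\varepsilon^2d/m)\big)$$

measurements. Thus Theorem 1 is sharp up to a constant when $\varepsilon^2d/m\le m^{O(1)}$, and Theorem 2 is within a factor $O(\log(1/\varepsilon))$ of the optimum. The bound that follows Theorem 3 has the right order when $d\le n^{O(1)}$.

A Gaussian matrix with $O(\delta^{-2}m\log(d/m))$ rows is a $(2m,\delta)$ restricted isometry [FR13, Ch. 9], and so is the identity. Hence Theorem 4 is sharp whenever $m\ge\log^2(d/m)$.

Theorem 1 needs some hypothesis on the size of $m$. A Reed–Solomon sketch with $O(\varepsilon^{-2}(\log d/\log(1/\varepsilon))^2+\log d)$ rows estimates every entry of $f$ to within $\varepsilon\|f-f_1\|_1$ [NNW12, Section 2]. Keeping the largest estimate gives (1.2) and (1.3) for $m=1$, with $3\varepsilon$ in place of $\varepsilon$. When $d=\varepsilon^{-4}$, this takes $O(\varepsilon^{-2})$ measurements, with no logarithm.

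Two gaps remain. We do not determine the exact cost of (1.2) when $\varepsilon^2d/m$ is superpolynomial in $m$. Nor do we remove the factor $\log(1/\varepsilon)$ from Theorem 2 for a single prescribed $m$.

**1.4. Related work.** The earlier lower bounds fall into three groups.

The cost of (1.1) follows from the Gelfand widths of the $\ell_1$ ball [GG84, FPRU10]. These results supply a kernel vector whose ratio of $\ell_2$ norm to $\ell_1$ norm is large. They do not confine its energy to $m$ entries. If the energy is spread over $m/\varepsilon^2$ entries, the term $\|f-f_m\|_2$ in (1.2) absorbs it. Theorem 1 shows that (1.1) and (1.2) nevertheless have the same cost when $d$ is polynomial in $m$.

For (1.3), the best earlier bound known to us is $\Omega(m/\varepsilon^2+(m/\varepsilon)\log(\varepsilon d/m))$, due to Nelson–Nguyễn–Woodruff [NNW12]. Theorem 2 dominates both terms. If the sketch need only succeed on each signal with good probability, a much milder dependence on $\varepsilon$ is possible [PW11].

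For restricted isometries, the known bounds include $\Omega(m/\delta^2)$ [FR13, Thm. 6.8] and $\Omega\big((m/\delta)\log(d/m)/\log(1/\delta)\big)$ [NN13], when these are small compared with $d$. Larsen–Nelson [LN17] proved the optimal bound for the related Johnson–Lindenstrauss problem, by a different method.

We borrow several ideas. Our construction starts from the argument of [NNW12], which extends one of Gluskin and projects a random sparse vector onto the kernel. The proof of Theorem 2 adapts Alon's rank argument [Alo09] to $m$-tuples of coordinates. The proof of Theorem 4 begins with the trace estimate used in [FR13]. Riesz products are a classical way to build functions of small $L_1$ norm with a prescribed linear part, as in the theory of Sidon sets. The polynomial in Appendix B is a form of Chebyshev acceleration. The new ingredient is a decorrelation lemma that makes Riesz products usable with an arbitrary measurement matrix.

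**1.5. Roadmap.** Section 2 constructs a random signal in the kernel of a given matrix. Section 3 records its properties and draws Theorems 1 and 3 from them. Appendix A proves Theorem 2. Appendices B and C prove the lemmas behind the construction. Appendix D proves Theorem 4.

## 2. The Hidden Signal

Fix an odd integer $\lambda\ge3$, and put $\theta=\sqrt\lambda$. Let $\Psi$ have at most $n$ rows and $d\ge e^{10\lambda}n$ columns. Let $\Pi$ be the orthogonal projector onto the row space $V$ of $\Psi$. Then $\ker\Psi=\ker\Pi$ and $\|\Pi\|_F\le\sqrt n$.

For a matrix $M$, we write $\|M\|$ for the spectral norm and $\|M\|_{1,1}$ for the largest $\ell_1$ norm of a column. The sum and the maximum of the magnitudes of the entries are $|M|_1$ and $|M|_\infty$. The symbol $\circ$ denotes the entrywise product, and $\preceq$ denotes the semidefinite order.

**2.1. The plan.** Let $u$ be a random sign vector with about $k$ nonzero entries. The signal $u-\Pi u$ lies in the kernel, and its tail $\Pi u$ has $\ell_1$ norm $O(\sqrt{nk})$. We want to reduce this norm by a factor $\theta$.

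Each entry of the tail is a linear function of $u$. We replace it with a Riesz product that has the same linear part and a smaller expected magnitude. This introduces terms of higher degree, which change the sketch. If the linear functions are nearly uncorrelated, these terms are almost orthogonal to $V$, and the change is cheap to repair.

**2.2. Decorrelation.** The rows of $\Pi$ may be strongly correlated. For instance, this happens when $\Psi$ hashes coordinates into buckets. The next lemma supplies a substitute $X$ for $\Pi$. Set $\Delta=\lambda^2e^{2\lambda}$.

**Lemma 5 (Decorrelation).** *There are $d\times d$ matrices $D,Q,X,\Gamma_1,\Gamma_2$ such that*

1. *$D$ is diagonal, its entries lie in $[0,1]$, and $\operatorname{tr}D\ge d/2$;*
2. *$|Q|_1\le e^{2\lambda}d$ and $\|Q\|_F^2\le e^{-2\lambda}d$;*
3. *$\Pi X=\Pi(D+Q)$, $\|X\|\le2$, and $\|X\|_F^2\le4n$;*
4. *$\Gamma_1,\Gamma_2$ are symmetric, $|\Gamma_1|_\infty\le\lambda^{-2}$, $|\Gamma_2|_\infty\le1$, and $|\Gamma_2|_1\le\Delta d$;*
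5. *$XX^T\preceq(20n/d)(\Gamma_1+\Gamma_2)$.*

The proof is in Appendix B. Define $W=\sqrt{d/(20n)}\,X$ and $R=WW^T$. The lemma gives

$$R\preceq\Gamma_1+\Gamma_2,\qquad |R|_\infty\le2,\qquad\|W\|_F^2\le d,\qquad\|R\|_F\le\|W\|\,\|W\|_F\le d/\sqrt n.\tag{2.1}$$

**2.3. The spikes.** Let $k\le d$ be a power of four, and put $\alpha=k/d$. Let $u$ have independent entries that take each of the values $\pm1$ with probability $\alpha/2$ and vanish otherwise. The entries of $\xi=u/\sqrt\alpha$ have mean zero and variance one.

Large entries of $W$ make a Riesz product expensive. We measure their effect in row $j$ by

$$b_j=\sqrt\alpha\sum_{i:\ \theta|W_{ji}|>\sqrt\alpha}|W_{ji}|.$$

Call the scale $k$ *good* if $\sum_jb_j\le2d/\theta$.

**Lemma 6 (Scales).** *Fewer than $\lambda$ powers of four fail to be good.*

*Proof.* The number $\sqrt\alpha$ doubles from one scale to the next, so its values below $\theta|W_{ji}|$ sum to at most $2\theta|W_{ji}|$. The total of $\sum_jb_j$ over all scales is therefore at most $2\theta\|W\|_F^2\le\lambda\cdot2d/\theta$. □

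**2.4. The tail.** Put $\theta_j=(\theta^{-1}+b_j)^{-1}$, and define

$$y_j=\frac1{\theta_j}\Big[\prod_{i=1}^d(1+\theta_jW_{ji}\xi_i)-1\Big],\qquad \nu=y-W\xi.$$

The vector $\nu$ collects the terms of degree two and higher. Appendix C proves the following estimates.

**Lemma 7 (Tail Estimates).** *At a good scale,*

$$\mathbb E\|y\|_1\le12d/\theta,\qquad\mathbb E\|y\|_2^2\le e^{2\lambda}d,\qquad\mathbb E\|\Pi\nu\|_2^2\le2d/\lambda.$$

Let $\beta=\sqrt{20nk}/d$, so that $\beta W\xi=Xu$. The head and the tail of our signal are

$$a=Du\qquad\text{and}\qquad h=Qu-\beta(y-\Pi\nu).$$

We have $\Pi(a+h)=\Pi(D+Q)u-\Pi Xu=0$. Thus $a+h\in\ker\Psi$ for every outcome of $u$.

## 3. Top-Level Analysis

The construction yields the following result.

**Theorem 8.** *Let $\lambda\ge3$ be odd, and let $\Psi$ have at most $n$ rows and $d\ge e^{10\lambda}n$ columns. With fewer than $\lambda$ exceptions, each power of four $k\in[64,e^{-5\lambda}n]$ has the following property. There is a signal $a+h\in\ker\Psi$ with*

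$$\|a\|_0\le2k,\qquad\|a\|_\infty\le1,\qquad\|a\|_2^2\ge k/8,$$

$$\|h\|_2\le16e^{-\lambda}\sqrt k,\qquad\|h\|_1\le500\sqrt{nk/\lambda}.$$

We first derive Theorems 1 and 3. Each error bound forces the zero sketch to be decoded as zero. Hence $\widehat z=0$ for every $z\in\ker\Psi$.

*Proof of Theorem 1.* Let $\lambda$ be the largest odd integer that is at most $(\log\mu)/12$. Put $c_0=2000^{-2}$ and $n_0=\lfloor c_0\lambda m/(2\varepsilon^2)\rfloor$. It suffices to rule out a matrix with at most $n_0$ rows.

If $\mu_0$ is large enough, then $\lambda\ge3$ and

$$d/n_0\ge\mu/\lambda\ge e^{10\lambda},\qquad n_0\ge c_0\mu,\qquad 4^{\lambda+2}\le16\mu^{1/8}\le\min\{m/2,\ e^{-5\lambda}n_0\}.$$

We may also assume that $16(K+1)e^{-\lambda}\le1/10$.

Apply Theorem 8 with $n=n_0$. At least one of the $\lambda$ scales $4^3,\dots,4^{\lambda+2}$ provides a kernel signal $z=a+h$. Since $a$ has at most $m$ nonzero entries, $\|z-z_m\|_p\le\|h\|_p$ for $p=1,2$. The error bound for $z$ now gives

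$$\sqrt{k/8}\le\|z\|_2+\|h\|_2\le(K+1)\|h\|_2+\frac\varepsilon{\sqrt m}\|h\|_1\le\frac{\sqrt k}{10}+500\,\varepsilon\sqrt{\frac{n_0k}{\lambda m}}.$$

Since $8^{-1/2}-1/10>1/4$, it follows that $n_0\ge c_0\lambda m/\varepsilon^2$. This contradicts the definition of $n_0$. □

*Proof of Theorem 3.* If $\Psi$ admits (1.3), then

$$\|z|_S\|_1\le\varepsilon\,\|z|_{S^c}\|_1\qquad\text{for all }z\in\ker\Psi\text{ and }|S|\le m.\tag{3.1}$$

Let $m\ge128$ be a power of two, and let $k$ be the power of four in $\{m/4,m/2\}$. Suppose that Theorem 8 provides a signal $z=a+h$ at this scale. Take $S=\operatorname{supp}a$. Since $\|a\|_1\ge\|a\|_2^2$ and $\lambda\ge7$,

$$\|z|_S\|_1\ge k/8-\sqrt{2k}\,\|h\|_2\ge k/10.$$

Also $\|z|_{S^c}\|_1\le\|h\|_1$. So (3.1) requires $\varepsilon\ge\sqrt{\lambda k/n}/5000\ge10^{-4}\sqrt{\lambda m/n}$.

It remains to count the excluded values of $m$. Seven are below 128, at most $5\lambda/\log2+1$ lie in $(e^{-5\lambda}n,n]$, and at most $2\lambda$ correspond to exceptional scales. The total is at most $11\lambda$. □

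**3.1. The proof of Theorem 8.** By Lemma 6, it suffices to treat a good scale $k\in[64,e^{-5\lambda}n]$. Lemma 5 gives

$$\mathbb E\|Qu\|_1\le\alpha|Q|_1\le e^{2\lambda}k\le\sqrt{nk/\lambda},\qquad\mathbb E\|Qu\|_2^2=\alpha\|Q\|_F^2\le e^{-2\lambda}k.$$

Lemma 7 and Cauchy–Schwarz give

$$\beta\,\mathbb E\|y-\Pi\nu\|_1\le(12+\sqrt2)\,\beta d/\theta\le61\sqrt{nk/\lambda},$$

$$\beta\,\mathbb E\|y-\Pi\nu\|_2\le2\beta e^\lambda\sqrt d\le2\sqrt{20}\,e^{-4\lambda}\sqrt k\le e^{-\lambda}\sqrt k.$$

Therefore $\mathbb E\|h\|_1\le62\sqrt{nk/\lambda}$ and $\mathbb E\|h\|_2\le2e^{-\lambda}\sqrt k$. By Markov's inequality, each of the two required bounds on $h$ fails with probability at most $1/8$.

The variable $\|a\|_2^2=\sum_iD_{ii}^2u_i^2$ has mean at least $\alpha(\operatorname{tr}D)^2/d\ge k/4$, and its variance is at most its mean. Chebyshev's inequality yields $\mathbb P\{\|a\|_2^2<k/8\}\le16/k$. Similarly, $\mathbb P\{\|u\|_0>2k\}\le1/k$. The bound $\|a\|_\infty\le1$ always holds. The failure probabilities sum to at most $1/4+17/64<1$, so some outcome has all the stated properties. □

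## Appendix A. Proof of the $\ell_1$ Lower Bound

We use the standard inequality

$$(\operatorname{tr}M)^2\le\operatorname{rank}(M)\,\|M\|_F^2,\tag{A.1}$$

which holds for every real square matrix.

*Proof of Theorem 2.* Let $|S|=m$. By (3.1), the functional $z\mapsto\sum_{i\in S}z_i$ is dominated on $\ker\Psi$ by the seminorm $\varepsilon\|z|_{S^c}\|_1$. Its Hahn–Banach extension is given by a vector that vanishes on $S$ and has entries of magnitude at most $\varepsilon$. Subtract this vector from the indicator of $S$. The result $v_S$ is orthogonal to the kernel, so $v_S=\Psi^Tx_S$ for some $x_S\in\mathbb R^n$. It equals one on $S$ and has magnitude at most $\varepsilon$ elsewhere.

Choose $m$ disjoint blocks of $N=\lfloor d/m\rfloor$ coordinates, and set

$$r=\Big\lfloor\frac{\log N}{2\log(1/\varepsilon)}\Big\rfloor\ge1.$$

Let $S$ and $T$ range over the $N^m$ sets that contain one coordinate from each block. Define

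$$M_{S,T}=\prod_{j\in T}v_S(j)^r.$$

The diagonal entries of $M$ equal one. The squared norm of a row factors over the blocks, so it is at most $(1+N\varepsilon^{2r})^m\le(2N\varepsilon^{2r})^m$. Inequality (A.1) gives

$$\operatorname{rank}M\ge(2\varepsilon^{2r})^{-m}\ge(2\varepsilon^2)^{-rm}.$$

On the other hand, each column of $M$ lists the values at the points $x_S$ of a homogeneous polynomial of degree $rm$ in $n$ variables. Hence

$$\operatorname{rank}M\le\binom{n+rm-1}{rm}\le\Big(e\Big(1+\frac n{rm}\Big)\Big)^{rm}.$$

Compare the two estimates. Since $\varepsilon\le1/4$,

$$\frac n{rm}\ge\frac1{2e\varepsilon^2}-1\ge\frac1{9\varepsilon^2}.$$

Finally, $r\ge\log N/(4\log(1/\varepsilon))$. □

## Appendix B. Decorrelation, in Detail

We first satisfy the semidefinite inequality in Lemma 5 against a single test matrix. The minimax theorem then handles all test matrices at once.

**B.1. A polynomial filter.**

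**Lemma 9.** *There is a real polynomial $p$ with $p(0)=1$ such that, for $-4\le t\le4\lambda^2$,*

$$|p(t)|\le2,\qquad(t+4)\,p(t)^2\le20,\qquad|p(t)-1|\le|t|.$$

*Moreover, $\|p(M)-I\|_{1,1}\le e^{2\lambda}$ whenever $\|M\|_{1,1}\le4\lambda^2$.*

*Proof.* For $1\le i\le(\lambda-1)/2$, put $s_i=16\lambda^2\sin^2(\pi i/\lambda)\ge64i^2$. Let $U(s)=\prod_i(1-s/s_i)$. Since $\lambda$ is odd, the product formula for $\sin\lambda\varphi$ reads

$$U(16\lambda^2\sin^2\varphi)=\frac{\sin\lambda\varphi}{\lambda\sin\varphi}.$$

Thus $|U(s)|\le1$ and $sU(s)^2\le16$ on $[0,16\lambda^2]$. On the same interval, Markov's inequality for polynomials gives $|U'|\le2(\lambda/2)^2/(16\lambda^2)=1/32$. We also have

$$U(4)\ge1-\sum_{i\ge1}\frac1{16i^2}>0.897.$$

The polynomial $p(t)=U(t+4)/U(4)$ therefore satisfies the three scalar bounds.

For the matrix bound, note that $\|M+4I\|_{1,1}\le8\lambda^2$. Submultiplicativity and the product formula for $\sinh$ give

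$$\|U(M+4I)\|_{1,1}\le\prod_{i\ge1}\Big(1+\frac{\lambda^2}{8i^2}\Big)\le e^{\pi\lambda/\sqrt8}.$$

It remains to observe that $1+e^{\pi\lambda/\sqrt8}/0.897\le e^{2\lambda}$ for $\lambda\ge3$. □

**B.2. One test matrix.** Let $\mathcal C$ be the set of tuples $(D,Q,X,\Gamma_1,\Gamma_2)$ that satisfy conditions (1)–(4) of Lemma 5. This set is compact and convex.

**Lemma 10.** *For each nonzero $B\succeq0$, some tuple in $\mathcal C$ satisfies*

$$\operatorname{tr}(BXX^T)\le(20n/d)\operatorname{tr}\big(B(\Gamma_1+\Gamma_2)\big).$$

*Proof.* Choose $\Gamma_1,\Gamma_2$ to maximize $\operatorname{tr}(B(\Gamma_1+\Gamma_2))$ subject to condition (4). The maximum is positive, and we rescale $B$ so that it equals $d$. We must find $D,Q,X$ with $\operatorname{tr}(X^TBX)\le20n$.

Comparison with the pair $(\lambda^{-2}\operatorname{sign}B,\,0)$ shows that $|B|_1\le\lambda^2d$. Write $B=B'+B''$, where $B'$ retains the entries of magnitude greater than $1/\Delta$. Let $N$ be their number. If $N>\Delta d$, the pair $(0,\,(\Delta d/N)\operatorname{sign}B')$ would give a value greater than $d$. Hence $N\le\Delta d$, and comparison with $(0,\,\operatorname{sign}B')$ shows that $|B'|_1\le d$.

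Let $J$ consist of the indices $j$ such that row $j$ of $B$ has $\ell_1$ norm at most $4\lambda^2$ and row $j$ of $B'$ has $\ell_1$ norm at most 4. By Markov's inequality, $|J|\ge d/2$. The coordinate projector $D$ onto $J$ satisfies condition (1).

Set $M=DB''D$. This matrix is symmetric, and

$$\|M\|_{1,1}\le4\lambda^2,\qquad\|M\|_F^2\le|B|_1/\Delta\le e^{-2\lambda}d.$$

Since $\|DB'D\|\le4$, we also have

$$0\preceq DBD\preceq M+4I.\tag{B.1}$$

In particular, the spectrum of $M$ lies in $[-4,4\lambda^2]$.

Let $Q=p(M)-I$. Lemma 9 gives $\|Q\|_F\le\|M\|_F$ and $|Q|_1\le e^{2\lambda}d$, so condition (2) holds. Because $p(0)=1$, the matrix $Q$ is supported on $J\times J$. Consequently,

$$P:=D+Q=Dp(M)=p(M)D.$$

The matrix $P$ is symmetric, and $\|P\|\le2$.

Let $\Pi'$ be the orthogonal projector onto the subspace $PV$, and define $X=P\Pi'$. For $v\in V$ we have $X^Tv=\Pi'Pv=Pv$. This means that $\Pi X=\Pi P$. Since $\|X\|\le2$ and $\operatorname{rank}X\le n$, condition (3) holds.

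Finally, (B.1) and Lemma 9 imply

$$PBP=p(M)\,DBD\,p(M)\preceq p(M)(M+4I)p(M)\preceq20I.$$

Therefore $\operatorname{tr}(X^TBX)=\operatorname{tr}(\Pi'PBP\Pi')\le20n$. □

**B.3. All test matrices.**

*Proof of Lemma 5.* Let $B$ range over the compact convex set of positive semidefinite matrices with trace one. The continuous function

$$\operatorname{tr}\Big(B\Big[XX^T-\frac{20n}d(\Gamma_1+\Gamma_2)\Big]\Big)$$

is linear in $B$ and convex on $\mathcal C$. By Lemma 10, its minimum over $\mathcal C$ is nonpositive for each $B$. The minimax theorem provides one tuple at which it is nonpositive for every $B$. That tuple satisfies condition (5). □

## Appendix C. The Tail

**C.1. Entrywise powers.** The terms of degree $q$ in the Riesz products are controlled by the entrywise power $R^{\circ q}$.

**Lemma 11.** *We have*

$$\sum_{q\ge2}\frac{\lambda^{q-1}}{q!}\,\|R^{\circ q}\|_F\le\frac{2d}{\lambda\sqrt n}.$$

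*Proof.* Put $\Gamma=\Gamma_1+\Gamma_2$. Since $0\preceq R\preceq\Gamma$, the Schur product theorem gives

$$0\preceq R^{\circ q}\preceq R\circ\Gamma^{\circ(q-1)}.$$

The Frobenius norm is monotone on positive semidefinite matrices, so it suffices to estimate the right-hand side.

At most $\lambda^2\Delta d=\lambda^4e^{2\lambda}d$ entries of $\Gamma_2$ exceed $\lambda^{-2}$ in magnitude. At these positions, the entries of $R$ and $\Gamma$ have magnitude at most 2. At all other positions, the entries of $\Gamma$ have magnitude at most $2\lambda^{-2}$. By (2.1),

$$\|R^{\circ q}\|_F\le\Big(\frac2{\lambda^2}\Big)^{q-1}\frac d{\sqrt n}+2^q\lambda^2e^\lambda\sqrt d.$$

Multiply by $\lambda^{q-1}/q!$ and sum. The first term contributes at most $2(e-2)\,d/(\lambda\sqrt n)\le1.5\,d/(\lambda\sqrt n)$. The second contributes at most $\lambda e^{3\lambda}\sqrt d$. This is at most $0.5\,d/(\lambda\sqrt n)$ because $\sqrt{d/n}\ge e^{5\lambda}$. □

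**C.2. The Riesz products.**

*Proof of Lemma 7.* A direct calculation gives

$$\mathbb E|1+\theta_jW_{ji}\xi_i|=1-\alpha+\alpha\max\{1,\ \theta_j|W_{ji}|/\sqrt\alpha\}.$$

Since $\theta_j\le\theta$, this equals one when $\theta|W_{ji}|\le\sqrt\alpha$. In every case, it is at most $1+\theta_j\sqrt\alpha\,|W_{ji}|$. By independence, the product in the definition of $y_j$ has expected magnitude at most $\exp(\theta_jb_j)\le e$. Thus

$$\mathbb E|y_j|\le(e+1)/\theta_j\le4(\theta^{-1}+b_j).$$

At a good scale, summing over $j$ gives the first claim.

For $T\subset\{1,\dots,d\}$, let $\xi_T=\prod_{i\in T}\xi_i$, and let $w_T$ be the entrywise product of the columns of $W$ indexed by $T$. The variables $\xi_T$ are orthonormal. With $\Theta=\operatorname{diag}(\theta_j)$,

$$y=\sum_{T\ne\emptyset}\xi_T\,\Theta^{|T|-1}w_T,$$

and $\nu$ is the part of this sum with $|T|\ge2$.

Expand $R^{\circ q}$ as a sum over ordered $q$-tuples of columns of $W$. Every term is positive semidefinite, so we may drop the tuples with repeated indices to obtain

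$$\sum_{|T|=q}w_Tw_T^T\preceq\frac{R^{\circ q}}{q!}.$$

The diagonal of this inequality gives $\mathbb Ey_j^2\le\sum_{q\ge1}\lambda^{q-1}2^q/q!\le e^{2\lambda}$. This proves the second claim.

For the third, note that $\|\Theta^{q-1}\Pi\Theta^{q-1}\|_F\le\lambda^{q-1}\sqrt n$. Orthonormality, Cauchy–Schwarz, and Lemma 11 yield

$$\mathbb E\|\Pi\nu\|_2^2\le\sum_{q\ge2}\frac1{q!}\operatorname{tr}\big(\Theta^{q-1}\Pi\Theta^{q-1}R^{\circ q}\big)\le\sqrt n\sum_{q\ge2}\frac{\lambda^{q-1}}{q!}\|R^{\circ q}\|_F\le\frac{2d}\lambda.\qquad\square$$

## Appendix D. Restricted Isometries

For a restricted isometry, we can test the Riesz products directly against the Gram matrix. No decorrelation or choice of scale is needed.

*Proof of Theorem 4.* We may assume that $d>72n$. Put $G=\Phi^T\Phi-I$. Every principal submatrix of $G$ of order at most $2m$ has spectral norm at most $\delta$. Hence, for each $m$-sparse vector $x$,

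$$\|(Gx)_m\|_2\le\delta\|x\|_2\qquad\text{and}\qquad\|Gx-(Gx)_m\|_\infty\le\frac\delta{\sqrt m}\|x\|_2.\tag{D.1}$$

Form $H$ by zeroing the $m$ largest entries in each row of $G$, and write $H_j$ for row $j$ of $H$. Apply (D.1) to the coordinate vectors. We see that $|H|_\infty\le\delta/\sqrt m$, and that row $j$ of $\Phi^T\Phi$ has norm at most $3/2+\|H_j\|_2$.

Let $J=\{j:\|H_j\|_2^2\ge d/(32n)\}$. We claim that $|J|\ge d/2$. Suppose not. The principal submatrix of $\Phi^T\Phi$ on $J^c$ has order greater than $d/2$, rank at most $n$, and diagonal entries at least $1/2$. By (A.1), one of its rows has norm at least $\sqrt{d/(8n)}$. Then $\sqrt{d/(8n)}\le3/2+\sqrt{d/(32n)}$, which contradicts $d>72n$.

Draw $u$ as in Section 2.3, now with $\alpha=m/d$. Put $L=\log(d/m)$. For $j\in J$, define

$$\sigma_j^2=\alpha\|H_j\|_2^2\ge\frac m{32n},\qquad t_j=\min\Big\{\frac{\sqrt L}{\sigma_j},\frac{\sqrt m}\delta\Big\},\qquad\pi_j=\prod_i(1+t_jH_{ji}u_i).$$

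The variable $\pi_j$ is nonnegative, and its conditional mean given the support of $u$ is one. Furthermore,

$$\mathbb E\pi_j^2\le\exp(t_j^2\sigma_j^2)\le d/m\qquad\text{and}\qquad\mathbb E[\pi_j\,(Gu)_j]=t_j\sigma_j^2.$$

Split $u$ into $Z=\lceil\|u\|_0/m\rceil$ pieces, each with at most $m$ nonzero entries. The variable $Z$ depends only on the support of $u$, and it satisfies $\mathbb EZ\le2$ and $\mathbb EZ^2\le5$. Applying (D.1) to each piece gives a decomposition $Gu=v+w$ with $\|v\|_\infty\le\delta Z$ and $\|w\|_2\le\delta\sqrt m\,Z$. By Cauchy–Schwarz,

$$\sum_{j\in J}t_j\sigma_j^2=\mathbb E\sum_{j\in J}\pi_j(v_j+w_j)\le2\delta|J|+\delta\sqrt{5m}\sqrt{|J|\,d/m}\le6\delta|J|.$$

So $t_j\sigma_j^2\le6\delta$ for some $j\in J$. For this index, the definition of $t_j$ gives

$$\frac m{32n}\le\sigma_j^2\le\frac{36\,\delta^2}{\min\{L,\sqrt m\}}.$$

Rearranging completes the proof. □
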